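# How Many Local Steps Make FedSAM Sharpness Aware?

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSAM runs Sharpness Aware Minimization (SAM) on every client and averages the results. It is commonly said to minimize local sharpness. However, SAM finds the sharpest direction only because its oscillation acts as a power iteration, and in FedSAM the server interrupts this iteration every $K$ steps. We determine the cost of the interruption near a manifold of common minimizers, in the limit of small local learning rate and radius. If the server learning rate satisfies $\eta_g<2$ and the broadcast model carries a tiny random jitter, FedSAM follows the gradient flow of the clients' average top Hessian eigenvalue up to an error $O(K^{-1/2})$. No similarity between the client Hessians is needed. Two clients in four dimensions show that this rate is optimal. For $\eta_g>2$ the error need not decay at all, and FedSAM can sharpen every client however large $K$ is.

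## 1. Introduction

In Federated Learning (FL), clients take several optimization steps on private data and a server averages their updates. Qu et al. (2022) and Caldarola et al. (2022) proposed SAM (Foret et al., 2021) as the local optimizer, with the aim of reaching flat minima. Later work argues that the resulting method, FedSAM, seeks flatness of the local losses rather than of the global loss (Sun et al., 2023; Fan et al., 2024; Liu et al., 2026; Xiao et al., 2026).

**Motivation.** Even the local claim needs proof. SAM perturbs the model along the gradient, which need not be a sharp direction. In centralized training the iterates bounce across the valley until the gradient lines up with the top eigenvector. In FedSAM each client lines up with a different eigenvector, and averaging disturbs all of them. We therefore ask: *how many local steps are needed before FedSAM descends the local sharpness?*

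**Contributions.**

(1) For $\eta_g<2$, we prove that FedSAM with jitter follows the gradient flow of the average local sharpness up to an error $O(K^{-1/2})$. The bound does not involve the number of clients. The dimension and the condition number enter only through a logarithm in a lower-order term.

(2) We prove a matching lower bound. In the worst case, accuracy $\epsilon$ thus takes $\Theta(\epsilon^{-2})$ local steps.

(3) We show that the threshold $\eta_g=2$ is sharp, and that random initialization cannot replace the jitter.

**Related work.** The closest result is due to Wen et al. (2023). They prove that full-batch SAM follows the gradient flow of the top eigenvalue, and single-sample SAM that of the trace. They note that the underlying alignment need not hold for mini-batches. We obtain alignment, at the optimal rate, for many losses of arbitrary rank that repeatedly disturb one another.

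Our proof uses the potential function of Bartlett et al. (2023), who also identified the critical gradient norm that an orbit must avoid. From Arora et al. (2022) we borrow the invariant sets of normalized gradient descent, the two-step growth of the top coordinate, and the use of tiny perturbations. These analyses wait for a single run to converge, for a time that depends on the smallest eigenvalue. We instead bound the total misalignment in a round, with no such dependence.

In FL, Gu et al. (2023) derive the slow dynamics of Local SGD with IID data. Lim et al. (2025) derive a modified loss for FedSAM, whose correction terms vanish at common minimizers. Non-gradient motion is known for noisy SGD along minimizers (Damian et al., 2021; Li et al., 2022) and for FedAvg (Charles and Rush, 2022). To our knowledge, neither the rate in $K$ nor the threshold in $\eta_g$ was known.

## 2. Preliminaries and Algorithm

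There are $N$ clients with losses $F_i:\mathbb R^d\to\mathbb R$. We consider full participation and exact gradients. Round $r$ of FedSAM, with radius $\rho$ and learning rates $\eta_l,\eta_g$, is

$$
\begin{aligned}
w^r_{i,0}&=w^r+\nu L\eta_l\rho\,\zeta^r,\\
w^r_{i,k+1}&=w^r_{i,k}-\eta_l\nabla F_i\Big(w^r_{i,k}+\rho\,\frac{\nabla F_i(w^r_{i,k})}{\|\nabla F_i(w^r_{i,k})\|}\Big),\qquad 0\le k<K,\\
w^{r+1}&=w^r_{1,0}+\frac{\eta_g}{N}\sum_i\big(w^r_{i,K}-w^r_{i,0}\big).
\end{aligned}
$$

If a gradient vanishes, its direction may be any unit vector. The jitters $\zeta^r$ are independent and uniform in the unit ball, and $L$ is the curvature bound below. The case $\nu=0$ is the algorithm of Qu et al. (2022).

We fix $K,\eta_g,\nu$ and let $\eta_l,\rho\to0$ at arbitrary relative rates. Motion along the minimizers is then slow, and one round corresponds to the time step

$$h=\eta_gK\eta_l\rho^2/2 .$$

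Throughout, $c$ and $C$ denote positive constants that depend only on $\eta_g$.

## 3. Theoretical Analysis

We work in the interpolation setting, where the clients share a manifold of minimizers.

**Assumption 1** (Common minimizers). $\Gamma\subset\mathbb R^d$ is a closed smooth submanifold on which every $\nabla F_i$ vanishes. In a tube of constant width around $\Gamma$, the nearest-point projection $\pi$ has bounded derivatives of orders 1 and 2, and each $F_i$ has bounded derivatives of orders 1 to 4. For $p\in\Gamma$, the Hessians $H_i(p)=\nabla^2F_i(p)$ satisfy $0\preceq H_i\preceq LI$, and $\frac1N\sum_iH_i\succeq\mu I$ on the normal space, where $\mu>0$.

**Assumption 2** (Top eigenvalue). The top eigenvalue $\lambda_i(p)$ of $H_i(p)$ exceeds the second by at least $\gamma>0$. Let $v_i(p)$ be its unit eigenvector. There are $M,\omega>0$ such that $\|\partial_\xi H_i\|\le M$ and $\|\partial_\xi v_i\|\le\omega$ for all unit vectors $\xi$ tangent to $\Gamma$.

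An individual $H_i$ may be singular on the normal space, and different clients may have unrelated eigenvectors. Define the *average local sharpness* and the slow trajectory by

$$\Lambda(p)=\frac1N\sum_i\lambda_i(p),\qquad p(t)=\pi\big(w^{\lfloor t/h\rfloor}\big).$$

We write $\nabla\Lambda$ for the gradient along $\Gamma$. The next theorem is proved in Appendix B.

**Theorem 3.1.** Let $0<\eta_g<2$, $K\ge1$ and $0<\nu\le c\mu/(LK)$. Under Assumptions 1–2 there is $d_0>0$ such that, for all $0<t_1<t_2$,

$$
\Big\|p(t_2)-p(t_1)+\int_{t_1}^{t_2}\nabla\Lambda(p(t))\,dt\Big\|\le(t_2-t_1)\,\mathcal E_K,
\qquad
\mathcal E_K=C\Big(\frac{L\omega}{\sqrt K}+\frac{ML^2}{\gamma^2}\cdot\frac{\log(d/\nu)}{K}\Big).
$$

This holds with probability tending to one as $\eta_l,\rho\to0$, uniformly over all $w^0$ within distance $d_0$ of $\Gamma$.

**Remark 3.2.** Any limiting trajectory satisfies $\|\dot p+\nabla\Lambda\|\le\mathcal E_K$ almost everywhere. Hence $\frac{d}{dt}\Lambda\le-\frac12\|\nabla\Lambda\|^2+\frac12\mathcal E_K^2$, and

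$$\frac1T\int_0^T\|\nabla\Lambda\|^2\,dt\le\frac{2L}{T}+\mathcal E_K^2 .$$

The jitter can be very small: for fixed $L,\omega,M,\gamma$, we have $\mathcal E_K=O(K^{-1/2})$ whenever $\log(d/\nu)=O(\sqrt K)$.

**Remark 3.3.** The proof is an energy balance. A local step dissipates energy at least proportional to the squared eigenvector residual of its perturbation. For $\eta_g<2$, the server restores only $O(1)$ energy per round on average, whatever the heterogeneity. The mean squared residual is therefore $O(1/K)$. When the top eigenvector turns along $\Gamma$, the residual affects the velocity linearly, which gives $K^{-1/2}$.

## 4. Lower Bounds

The hard instances are twisted valleys. For $x\in\mathbb R^3$ and $y\in\mathbb R$, let

$$F_i(x,y)=\tfrac12\,s(y)\;x^\top e^{yJ}A_ie^{-yJ}x,\qquad i=1,2,\tag{1}$$

where $J$ is skew-symmetric and $A_1,A_2$ are positive definite with top eigenvalue 1. Both clients have exactly the minimizers $\Gamma=\{x=0\}$, and $\Lambda=s$. On $\Gamma$, every nonzero local or global Hessian eigenvalue is a fixed multiple of $s(y)$. We write $p(t)=(0,y(t))$. The proofs for this section are in Appendix C.

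**Theorem 4.1.** Let $\eta_g>0$, $\eta_g\ne2$ and $K\ge K_0(\eta_g)$. There are $A_1,A_2,J$ and a number

$$\beta\ge\begin{cases}c/\sqrt K,&\eta_g<2,\\ c,&\eta_g>2,\end{cases}$$

such that the following holds for every smooth $s:\mathbb R\to[\frac12,1]$ with bounded derivatives and $|s'|\le\beta$.

(a) The losses (1) satisfy Assumptions 1–2 with $L=\omega=1$, $M=3$, $\gamma=1/8$ and $\mu\ge c/\sqrt K$.

(b) Let $0\le\nu\le c/\sqrt K$. There is a nonempty open set of initial points, scaling with $\eta_l\rho$ in the variable $x$, from which

$$2\beta\le\frac{y(t_2)-y(t_1)}{t_2-t_1}\le10\beta$$

with probability tending to one as $\eta_l,\rho\to0$, for all $0<t_1<t_2$. In particular, the mean velocity differs from the mean of $-\nabla\Lambda$ by at least $\beta$.

For $\eta_g\ge3$, one can take $K_0=2$ and bound $\beta$ below by an absolute constant.

**Remark 4.2.** For $\eta_g<2$ and $\nu=cK^{-2}$, Theorem 3.1 gives error $O(K^{-1/2})$ on these instances, so its rate is optimal. For $s=\frac34+\frac14\sin(\beta y)$, the long-run average of $\|\nabla\Lambda\|^2$ is at least $c/K$, which matches Remark 3.2. This is a worst-case statement, since the instance depends on $K$ through an eigenvalue of order $K^{-1/2}$.

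**Remark 4.3.** For $s=\frac34+\frac14\tanh(\beta y)$, FedSAM drives every nonzero local and global eigenvalue up to its supremum. When $\eta_g>2$, it does so at a speed that does not vanish as $K\to\infty$. This includes the choice $\eta_g=\sqrt{KN}$ in the convergence theorem of Qu et al. (2022), for $N=2$ and $K\ge5$. Their experiments use $\eta_g=1$, on the favorable side of the threshold.

Finally, Theorem 3.1 is false without jitter, even for generic initial points. Averaging over many clients can damp a client's sharpest direction faster than its local steps amplify it.

**Proposition 4.4.** Let $0<\eta_g<2$, $K\ge K_0$ and $\nu=0$. For every even $N\ge e^{CK}$, there are $N$ clients satisfying Assumptions 1–2, with $\nabla\Lambda\ne0$ everywhere, such that $p(t_2)-p(t_1)\to0$ for all $0<t_1<t_2$ from an open set of initial points as in Theorem 4.1.

## 5. Conclusion

Local steps are what allow FedSAM to descend local sharpness. They reduce its worst-case error at the exact rate $K^{-1/2}$ when $\eta_g<2$, and they need not reduce it when $\eta_g>2$. The results are asymptotic in $\eta_l$ and $\rho$. They do not cover $\eta_g=2$, mini-batch noise, partial participation, or the momentum variant MoFedSAM.

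## A. Preliminary Lemmas

Let $0\preceq H\preceq I$ have top eigenvalue $\lambda>0$ and unit top eigenvector $v$. An *orbit* of $H$ is a sequence $z_0,\dots,z_K$, together with unit vectors $u_k$, such that

$$z_{k+1}=z_k-Hu_k,\qquad Hz_k=n_ku_k,\qquad n_k=\|Hz_k\|.$$

This is local SAM at scale $\eta_l\rho$, with the Hessian frozen. The definition gives

$$\|z_k\|^2-\|z_{k+1}\|^2=2n_k-\|Hu_k\|^2,\tag{2}$$

$$Hz_{k+1}=(n_k-H^2)u_k,\qquad n_{k+1}\le\max\{n_k,\lambda^2-n_k\}.\tag{3}$$

We define

$$
\begin{aligned}
\operatorname{res}(u)^2&=\|Hu\|^2-(u^\top Hu)^2,\\
D_k&=n_k+n_{k+1}-\|Hu_k\|^2,\qquad D=\textstyle\sum_{k<K}D_k,\\
G&=1+\|z_0\|^2-\|z_K\|^2 .
\end{aligned}
$$

**Lemma A.1** (Dissipation). We have $D_k\ge\frac12\operatorname{res}(u_k)^2$ and $D\le G$.

*Proof.* Let $m_j=u_k^\top H^ju_k$. Since $H^2u_k=Hz_k-Hz_{k+1}$, the triangle inequality gives $D_k\ge\sqrt{m_4}-m_2$. We may assume $m_2>0$. Put $t=m_1/\sqrt{m_2}\le1$. Hölder's inequality $m_2\le m_1^{2/3}m_4^{1/3}$ yields

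$$D_k\ge m_2(1/t-1)\ge m_2(1-t^2)/2=\operatorname{res}(u_k)^2/2.$$

By (2), $D=\|z_0\|^2-\|z_K\|^2+n_K-n_0$. By (3), $n_K\le\max\{n_0,1\}$. □

**Lemma A.2** (Bounded overshoot). With $\Delta=z_K-z_0$, we have $\langle z_K,\Delta\rangle\le\sqrt2\,\|\Delta\|$.

*Proof.* Let $n_*=\min_{k<K}n_k$, and let $\Pi_t$ project onto the eigenspaces of $H^2$ with eigenvalue at most $t$. On the range of $\Pi_{n_*}$, every step multiplies each eigencomponent by a number in $[0,1]$. Hence $\langle\Pi_{n_*}z_K,\Delta\rangle\le0$. This settles the case $n_*\ge1$.

Otherwise, let $t\in[n_*,1]$. The inequality $\|\Pi_tHz_k\|\le t$ holds at an index where $n_k=n_*$. It persists by (3): if $n_k\ge t/2$ the norm does not increase, and if $n_k<t/2$ its next value is at most $t$. Using $1/a=1+\int_a^1t^{-2}dt$ for each eigenvalue $a>n_*$ of $H^2$, we obtain

$$\|(I-\Pi_{n_*})z_K\|^2\le\|Hz_K\|^2+\int_{n_*}^1\frac{\|\Pi_tHz_K\|^2}{t^2}\,dt\le2 .\qquad\square$$

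**Lemma A.3** (Server step). Let $0<\eta_g<2$. Take $N$ orbits, of possibly different matrices, starting at the same point $z$. Let $\bar G$ and $\bar\Delta$ denote averages over these orbits, and put $z^+=z+\eta_g\bar\Delta$. Then

$$\bar G\le C_1+C_2\big(\|z\|^2-\|z^+\|^2\big),$$

where $C_1,C_2>0$ depend only on $\eta_g$.

*Proof.* Let $V^2=\frac1N\sum_i\|\Delta_i\|^2$ and $E=(\|z\|^2-\|z^+\|^2)/\eta_g$. Then $E\ge-2\langle z,\bar\Delta\rangle-\eta_gV^2$, so

$$\bar G=1-2\langle z,\bar\Delta\rangle-V^2\le1+E+V^2 .$$

Lemma A.2 gives $\langle z,\bar\Delta\rangle\le\sqrt2V-V^2$. Therefore

$$E\ge(2-\eta_g)V^2-2\sqrt2V\ge\frac{2-\eta_g}{2}V^2-\frac4{2-\eta_g}.$$

Eliminating $V^2$ proves the claim. □

Call $(H,z_0)$ *$\delta$-good* if $|\langle v,z_0\rangle|\ge\delta\lambda$, and $|n_k-\lambda^2|\ge\delta\lambda^2$ for every $k<K$ such that $n_0,\dots,n_{k-1}>\lambda^2$.

**Lemma A.4** (Top eigenvector). If $(H,z_0)$ is $\delta$-good and $\delta\le1/4$, then

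$$\sum_{k<K}\big(\lambda^2-\|Hu_k\|^2\big)\le C(1+G)\log(1/\delta).$$

*Proof.* By (2) and Lemma A.1, it suffices to prove

$$\sum_{k<K}(\lambda^2-2n_k)\le C(\lambda^2+D)\log(1/\delta).$$

After dividing $H$ and $z_k$ by $\lambda$, we may assume $\lambda=1$. Then $D_k\ge n_k+n_{k+1}-1$. The top coordinate $a_k=|\langle v,z_k\rangle|$ satisfies $a_k\le n_k$ and $a_{k+1}=a_k|1-1/n_k|$.

Let $k_0$ be the first index with $n_k\le3/4$. The earlier terms of the sum are negative, so we may assume $k_0<K$. For $k\le k_0-2$ we have $D_k\ge1/2$, and hence $k_0\le1+2D$. Before $k_0$ the sequence $n_k$ is nonincreasing, so goodness gives $|n_k-1|\ge\delta$ there. Thus

$$a_{k_0}\ge\delta(\delta/2)^{1+2D}.\tag{4}$$

Call an index *small* if $n_k\le1/2$, and *large* otherwise. Split $\{k_0,\dots,K-1\}$ into consecutive pairs of the form (small, large) and the remaining singletons. Let $f(n)=\log(1/n-1)$, so that $f(1-n)=-f(n)$ and $f'\le-4$.

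- A small singleton satisfies $f(n_k)\ge2(1-2n_k)$.

- A pair satisfies $n_{k+1}\le1-n_k$ by (3). Hence $f(n_k)+f(n_{k+1})\ge4(1-n_k-n_{k+1})$.

- A large singleton satisfies $n_k\le3/4$. Indeed, $n_k$ is nonincreasing along a run of large indices. If such a run follows a small index $j$ and starts with $n_{j+1}>3/4$, then it has length one, because
$$n_{j+2}\le\max_{0\le a\le1}\frac{|(n_j-a)(n_{j+1}-a)|}{n_{j+1}}\le\max\{n_j,\tfrac13,\tfrac14\}\le\tfrac12 .$$
It follows that $f(n_k)\ge2(1-2n_k)-(2n_k-1)$. Unless $k=k_0$, the index $k-1$ is large, so $2n_k-1\le D_{k-1}$.

By induction, these cases also show that $a_k>0$ and $0<n_k<1$ on the whole range. Summing over the blocks gives

$$2\sum_{k_0\le k<K}(1-2n_k)\le\log(a_K/a_{k_0})+D+\tfrac12 .$$

The claim follows from $a_K\le1$ and (4). □

**Lemma A.5** (Jitter). Let $0<\nu\le1$, $\delta\le1/4$ and $\|x\|\le1/\nu$. If $z_0$ is uniform in the ball of radius $\nu$ about $x$, then $(H,z_0)$ fails to be $\delta$-good with probability at most $CKd\sqrt\delta/\nu^2$.

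*Proof.* The density of $\langle v,z_0\rangle$ is at most $\sqrt d/\nu$, which handles the first condition. For the second, let $E_k$ be the set of starting points with $n_0,\dots,n_{k-1}>\lambda^2$ and $|n_k-\lambda^2|<\delta\lambda^2$.

Take $z\in E_k$ and $t\ge1$. For $j<k$, the eigenvalues of $I-H^2/n_j$ are positive and nondecreasing in $n_j$. Induction therefore gives $n_j(tz)\ge t\,n_j(z)$ for $j\le k$. In particular, $tz\notin E_k$ if $t\ge1+3\delta$.

The events $\{(1+3\delta)^jz_0\in E_k\}$, for $0\le j<\lceil\delta^{-1/2}\rceil$, are thus disjoint. One of them has probability at most $\sqrt\delta$, and its dilation factor $t$ satisfies $t-1\le C\sqrt\delta$. The supports of $z_0$ and $tz_0$ both contain all points within distance $\nu-(t-1)\|x\|$ of $x$. So their laws differ in total variation by at most $d(t-1)(1+\|x\|/\nu)$. Hence $\Pr(z_0\in E_k)\le Cd\sqrt\delta/\nu^2$, and we sum over $k$. □

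**Lemma A.6** (Velocity error). Let $H=H_i(p)$, and let primes denote differentiation along a unit tangent vector. Under Assumption 2, every unit vector $u$ satisfies

$$|u^\top H'u-\lambda'|\le2\omega\operatorname{res}(u)+2M\gamma^{-2}\big(\lambda^2-\|Hu\|^2\big).$$

*Proof.* Write $u=av+u_\perp$ with $u_\perp\perp v$, and let $W=\lambda I-H$. Differentiating $Hv=\lambda v$ gives $H'v=\lambda'v+Wv'$. Hence

$$u^\top H'u-\lambda'=2a\langle Wu,v'\rangle+u_\perp^\top H'u_\perp-\|u_\perp\|^2\lambda' .$$

We have $\operatorname{res}(u)^2=\|Wu\|^2-\langle u_\perp,Wu\rangle^2\ge a^2\|Wu\|^2$. Moreover, $|\lambda'|\le M$ and $\gamma^2\|u_\perp\|^2\le\lambda^2-\|Hu\|^2$. □

## B. Convergence Analysis of FedSAM

Replacing $F_i$ by $F_i/L$ and $\eta_l$ by $L\eta_l$, we may assume $L=1$. Let $p^r=\pi(w^r)$, let $P$ be the tangent projection at $p^r$, and write $H_i=H_i(p^r)$. Put

$$\hat z^r=\frac{w^r-p^r}{\eta_l\rho},\qquad z^r=\hat z^r+\nu\zeta^r .$$

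In this appendix, $O(\cdot)$ and $o(\cdot)$ may depend on the problem and on $K$, but they are uniform in $r$.

### B.1. Key Lemmas

**Lemma B.1** (One round). Fix $B$ and suppose $\|\hat z^r\|\le B$. There are orbits $(z_{i,k},u_{i,k})$ of matrices $H_i+o(1)$, with a common starting point $z^r+o(1)$, such that

$$\hat z^{r+1}=(I-P)z^++o(1),\tag{5}$$

$$p^{r+1}-p^r=\nu\eta_l\rho P\zeta^r-\frac h{NK}\sum_{i,k}P\nabla^3F_i(p^r)[u_{i,k},u_{i,k}]+o(h).\tag{6}$$

Here $z^+$ is defined as in Lemma A.3, and $\eta_g>0$ is arbitrary.

*Proof.* Let $\tilde z_{i,k}=(w^r_{i,k}-p^r)/(\eta_l\rho)$, and let $\tilde u_{i,k}$ be the actual perturbation direction. The $\tilde z_{i,k}$ are bounded. By Taylor's theorem,

$$\nabla F_i(w^r_{i,k})=\eta_l\rho\,\big(H_i\tilde z_{i,k}+o(1)\big),$$

$$\nabla F_i(w^r_{i,k}+\rho\tilde u_{i,k})=\rho H_i(\tilde u_{i,k}+\eta_l\tilde z_{i,k})+\tfrac{\rho^2}2\nabla^3F_i(p^r)[\tilde u_{i,k},\tilde u_{i,k}]+o(\rho^2).$$

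Thus the tuple $(H_i,\tilde z_{i,k},\tilde u_{i,k})_{i,k}$ satisfies the equations for orbits with a common start up to $o(1)$. These equations are continuous and the tuple ranges over a compact set. It is therefore within $o(1)$ of an exact solution.

Differentiating $\nabla F_i=0$ along $\Gamma$ gives $PH_i=0$. Also,

$$p^{r+1}=p^r+P(w^{r+1}-p^r)+O(\eta_l^2\rho^2),$$

and $\eta_l^2\rho^2=o(h)$. Equations (5) and (6) follow. □

Let $\bar G^r$ be the average of $G$ over these orbits. For $\eta_g<2$, Lemma A.3 and (5) give

$$\|\hat z^{r+1}\|^2\le(\|\hat z^r\|+\nu)^2-(\bar G^r-C_1)/C_2+o(1).\tag{7}$$

**Lemma B.2** (Reaching the manifold). Under the hypotheses of Theorem 3.1, for small $\eta_l,\rho$ and any values of the jitters, $\|\hat z^r\|\le1/\nu$ for all $r\ge\lfloor t_1/h\rfloor$.

*Proof.* Let $x=w^r-p^r$, $a_r=\|x\|$ and $b_r=a_r+\rho$. While $b_r$ is small, the local iterates equal $w^r+O(\eta_lb_r)$, and their gradients equal $H_ix+O(\eta_lb_r+a_r^2)$. Hence

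$$\langle H_ix,\tilde u_{i,k}\rangle\ge\|H_ix\|-O(\eta_lb_r+a_r^2).$$

The perturbed gradients equal $H_i(x+\rho\tilde u_{i,k})+O(\eta_lb_r+b_r^2)$. By Assumption 1, their mean inner product with $x$ is at least $\mu a_rb_r-O(\eta_lb_r^2+a_rb_r^2)$. Consequently,

$$a_{r+1}^2\le\|w^{r+1}-p^r\|^2\le a_r^2-2(\eta_gK\mu-\nu)\eta_la_rb_r+O(\eta_l^2b_r^2+\eta_la_rb_r^2).$$

Choose $d_0$ small and $B_0$ large. There is then $\epsilon_0>0$ such that $b_{r+1}\le(1-\epsilon_0\eta_l)b_r$ whenever $B_0\eta_l\rho\le a_r\le d_0$. So $\|\hat z^r\|\le B_0$ is reached within $O(\eta_l^{-1}\log(1/\rho))=o(1/h)$ rounds.

From then on Lemma B.1 applies. By (2), $\bar G^r\ge2\mu(\|\hat z^r\|-\nu)-K$. If $\nu\le\mu/(2C_2)$, then (7) gives

$$\|\hat z^{r+1}\|^2\le\|\hat z^r\|^2-\mu\|\hat z^r\|/C_2+CK .$$

After $O(1)$ further rounds, $\|\hat z^r\|\le CK/\mu$ holds forever. This is at most $1/\nu$ if the constant $c$ in Theorem 3.1 is small. □

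### B.2. Proof of Theorem 3.1

We average over the rounds $\lfloor t_1/h\rfloor\le r<\lfloor t_2/h\rfloor$, whose number tends to infinity.

By Lemma B.2, $2\nu\|\hat z^r\|+\nu^2\le3$ in these rounds. Telescoping (7) shows that the average of $\bar G^r$ is at most $C$. By Lemma A.1 and the Cauchy–Schwarz inequality, the average of $\operatorname{res}(u_{i,k})$ over rounds, clients and steps is at most $C/\sqrt K$.

Put $\delta=c\nu^8/d^2$. Since $K\le1/\nu$, Lemma A.5 shows that $(H_i,z^r)$ fails to be $2\delta$-good with probability at most $1/K$, conditionally on the past. By Azuma's inequality, the fraction of failing pairs $(i,r)$ is at most $2/K$ with probability tending to one.

Goodness involves only steps with $n_k>\lambda^2\ge\gamma^2$, where the orbit depends uniformly continuously on its data. So in every non-failing case the nearby orbit of Lemma B.1 is $\delta$-good. By Lemma A.4, the average of $\lambda_i^2-\|H_iu_{i,k}\|^2$ is at most

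$$\frac{C\log(1/\delta)}K+\frac2K+o(1)\le\frac{C\log(d/\nu)}K .$$

Finally, sum (6) over the rounds. The jitter terms form a martingale with variance $O(\eta_l^2\rho^2/h)=O(\eta_l)$, so their sum tends to zero in probability. For a unit tangent vector $\xi$, we have $\langle\xi,\nabla^3F_i[u,u]\rangle=u^\top(\partial_\xi H_i)u$. Lemma A.6 and the two averages above therefore bound the mean of $\|P\nabla^3F_i[u_{i,k},u_{i,k}]-\nabla\lambda_i\|$ by

$$C\Big(\frac{\omega}{\sqrt K}+\frac M{\gamma^2}\cdot\frac{\log(d/\nu)}K\Big).$$

Undoing the normalization $L=1$ completes the proof. □

## C. Proofs of the Lower Bounds

### C.1. A Stable Misaligned Orbit

Let $A=\operatorname{diag}(1,\lambda,\kappa)$; in this appendix $\lambda$ is the middle eigenvalue. Let $\mathbf e=(\alpha_1,\alpha,\alpha)$ be a unit vector with positive entries, and let $R=2\mathbf e\mathbf e^\top-I$ be the half-turn about it. The two clients have $A_1=A$ and $A_2=RAR$. Define

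$$T(z)=z-\frac{A^2z}{\|Az\|},\qquad \Psi_1=\mathrm{id}+\eta_g(T^K-\mathrm{id}),\qquad\Psi=\tfrac12(\Psi_1+R\Psi_1R).$$

Then $\Psi$ is the map $z\mapsto z^+$. It is odd, and it preserves the axis:

$$\Psi(t\mathbf e)=(t+\eta_g\phi(t))\mathbf e,\qquad\phi(t)=\langle\mathbf e,T^K(t\mathbf e)-t\mathbf e\rangle .$$

Along the orbit $z_k=(X_k,Y_k,Z_k)$ of $A$ starting at $z$, put $\tau(z)=\frac1K\sum_{k<K}\det(\mathbf e,u_k,Au_k)$. Expanding the determinant gives

$$n_k^2\det(\mathbf e,u_k,Au_k)=\alpha_1\lambda\kappa(\kappa-\lambda)Y_kZ_k+\alpha\kappa(1-\kappa)X_kZ_k-\alpha\lambda(1-\lambda)X_kY_k.\tag{8}$$

**Lemma C.1.** For $\eta_g\ne2$ and $K\ge K_0$, there are $\mathbf e$, eigenvalues $c/\sqrt K\le\kappa\le\lambda\le2^{-1/2}$, a sign $\sigma$ and a point $z_*\in\mathbb R\mathbf e$ such that:

(i) $\Psi(z_*)=\sigma z_*$.

(ii) On the ball of radius $c$ about $z_*$, the map $\Psi$ is $(1-c)$-Lipschitz, all $n_k\ge c$, and $\tau$ is $C$-Lipschitz.

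(iii) $|\tau(z_*)|\ge c/\sqrt K$ if $\eta_g<2$, and $|\tau(z_*)|\ge c$ if $\eta_g>2$.

For $\eta_g\ge3$, the constant in (iii) is absolute and $K_0=2$.

*Proof.* All implied constants below are independent of $K$ and of a small parameter $\varepsilon$.

**Case 1: $\eta_g>2$, or $\eta_g<2$ with $K$ odd.** Set

$$(j,\alpha_1^2)=\begin{cases}\big(K,\ \max\{\tfrac56,\tfrac12+\tfrac1{\eta_g}\}\big),&\eta_g>2,\\ (1,\tfrac14),&\eta_g<2,\end{cases}\qquad t_0=\frac{\eta_gj\alpha_1}2,\qquad\kappa^2=\frac{\varepsilon j}K,\qquad\lambda=2\kappa .$$

*Cycle.* If $\kappa$ were zero, the orbit from $t_0\mathbf e$ would keep $Y=Z=\alpha t_0$. Its first coordinate $X_k^\circ$ would equal $\alpha_1t_0-k$ when $\eta_g>2$, and would alternate between $\eta_g/8$ and $\eta_g/8-1$ when $\eta_g<2$. In both cases,

$$|X_k^\circ|\asymp t_0,\qquad X^\circ_K-X^\circ_0=-j,\qquad\frac1K\sum_{k<K}\frac{t_0}{X_k^\circ}\ge c .$$

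Wherever $|X|,Y,Z\asymp t_0$, we have $T(z)=z-(\operatorname{sign}X,0,0)+O(\kappa^2)$. Note that $K\kappa^2=\varepsilon j=O(\varepsilon t_0)$. By induction, orbits starting within $ct_0$ of $t_0\mathbf e$ stay within $O(\varepsilon j)$ of their counterparts for $\kappa=0$. Hence

$$2t+\eta_g\phi(t)=2(t-t_0)+O(\varepsilon t_0).$$

This function has a zero $t_*=t_0(1+O(\varepsilon))$, which proves (i) with $z_*=t_*\mathbf e$ and $\sigma=-1$. By (8),

$$\tau(z_*)=-\kappa\Big(\frac{\alpha^2}K\sum_{k<K}\frac{t_0}{X_k^\circ}+O(\sqrt\varepsilon)\Big),$$

which proves (iii) for small $\varepsilon$.

*Contraction.* We have $DT(z_k)=I-B_k$, where $B_k$ is symmetric and

$$x^\top B_kx=\|Ax\times Az_k\|^2/n_k^3.\tag{9}$$

Thus $b:=\sum_k\|B_k\|\le CK\kappa^2/t_0\le C\varepsilon/\eta_g$. Fix $\varepsilon$ so small that also $\max\{1,\eta_g\}\,b\le1/2$. For $\eta_g\ge3$, all constants so far, including $\varepsilon$, are absolute.

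For a unit vector $x_0$, let $x_{k+1}=(I-B_k)x_k$ and $Q=\sum_kx_k^\top B_kx_k$. Then $\|x_K\|^2\le1-Q$, and the Cauchy–Schwarz inequality gives $\|x_k-x_0\|^2\le bQ$. Therefore

$$\|D\Psi_1x_0\|^2=1+\eta_g(\|x_K\|^2-1)+\eta_g(\eta_g-1)\|x_K-x_0\|^2\le1-\eta_gQ/2 .$$

It remains to bound $Q$ below. We have $\sum_kx_0^\top B_kx_0\le2Q+2b^2Q\le3Q$. Writing $x_0=(\chi_1,\chi_2,\chi_3)$, equation (9) gives

$$x_0^\top B_kx_0\ge\frac{c\kappa^2}{t_0}\Big[\big(\chi_2-\chi_1Y_k/X_k\big)^2+\big(\chi_3-\chi_1Z_k/X_k\big)^2\Big].$$

Both slopes $Y_k/X_k$ and $Z_k/X_k$ have modulus of order one. If $\eta_g<2$, the first changes sign at each step. If $\eta_g>2$, it is multiplied at each step by $(n_k-4\kappa^2)/(n_k-1)\ge1+c/t_0$.

In either case there are $\lfloor K/2\rfloor$ disjoint pairs of indices whose values of $Y_k/X_k$ differ by at least $c$. Each pair contributes at least $c\kappa^2/t_0$, so $Q\ge c$. Thus $\Psi_1$, and with it $\Psi$, is a uniform contraction. Finally, $\tau$ is Lipschitz because $\|DT^k\|\le1$ and $n_k\ge c$. This proves (ii).

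**Case 2: $\eta_g<2$ with $K$ even.** Set $\lambda^2=1/2$ and $\kappa^2=\varepsilon/K$. We first choose $\varepsilon$ small, then $\alpha$ small, and then $K_0$ large.

*Uniform bounds.* Extend $T^2$ holomorphically to a small complex polydisc about $(\frac14,0,0)$, using the branches $n_0\approx X$ and $n_1\approx1-X$. Expanding two steps gives

$$
\begin{aligned}
X_2&=X+q(X)Y^2+O(|Y|^4+\kappa^2|Z|^2),&q(X)&=\frac{3-4X}{16X^2(1-X)^2},\\
Y_2&=Y\big(\theta(X)+O(|Y|^2+\kappa^2|Z|^2)\big),&\theta(X)&=1-\frac1{4X(1-X)},\\
Z_2&=Z\big(1+O(\kappa^2)\big).
\end{aligned}
$$

Since $\theta(\frac14)=-\frac13$, we may assume $|Y_2|\le|Y|/2$ on the polydisc. Consider orbits starting in a smaller fixed polydisc. By induction, their even iterates stay in the larger one up to step $K$, and

$$|Y_k|\le C2^{-k/2}|Y|,\qquad Z_k=Z(1+O(\varepsilon)),\qquad X_k=X-\mathbf 1_{\{k\text{ odd}\}}+O(|Y|^2+|Z|^2).\tag{10}$$

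The maps $T^k$, $k\le K$, are thus holomorphic and uniformly bounded. Cauchy's estimates bound their derivatives uniformly in $K$.

*Fixed point.* The function $\phi(t)$ is holomorphic in $(t,\alpha)$, is even in $\alpha$, and vanishes at $\alpha=0$. Summing the geometric series in its $\alpha^2$ coefficient gives

$$\frac{\phi(t)}{\alpha^2}=\frac{t^2q(t)}{1-\theta(t)^2}-t+O(\epsilon_1)=\frac{t(1-t)(1-4t)}{8t(1-t)-1}+O(\epsilon_1)$$

on a fixed complex disc about $\frac14$, where $\epsilon_1=\varepsilon+\alpha^2+2^{-K/2}$. The main term vanishes at $\frac14$ with derivative $-\frac32$. Hence $\phi$ has a real zero $t_*=\frac14+O(\epsilon_1)$, with $-2\alpha^2\le\phi'(t_*)\le-\alpha^2$. This proves (i) with $z_*=t_*\mathbf e$ and $\sigma=1$.

*Contraction.* The matrix $D\Psi(z_*)$ is the block-diagonal part of $D\Psi_1(z_*)$ with respect to $\mathbb R\mathbf e\oplus\mathbf e^\perp$. Its axial entry is $1+\eta_g\phi'(t_*)$. Moreover,

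$$DT^K(z_*)=\operatorname{diag}\big(1,\theta(t_*)^{K/2},\vartheta\big)+O(\alpha),\qquad\vartheta=\Big[\Big(1-\frac{\kappa^2}{t_*}\Big)\Big(1-\frac{\kappa^2}{1-t_*}\Big)\Big]^{K/2}\in(0,e^{-\varepsilon}].$$

The block on $\mathbf e^\perp$ therefore has norm at most

$$\max\big\{|1-\eta_g+\eta_g\theta(t_*)^{K/2}|,\ |1-\eta_g+\eta_g\vartheta|\big\}+O(\alpha)\le1-c .$$

The uniform derivative bounds now give (ii).

Finally, $X_k/n_k^2$ alternates between $4$ and $-\frac43$, up to $O(\epsilon_1)$. By (8) and (10),

$$\tau(z_*)=\kappa\alpha^2\big(\tfrac13+O(\epsilon_1)\big)+O(1/K).$$

This is at least $c/\sqrt K$ for large $K$, which proves (iii). □

### C.2. Proofs of Theorem 4.1 and Proposition 4.4

**Lemma C.2** (Tracking). Let $F_i=\frac12x^\top A_i(y)x$ satisfy Assumption 1 with $L=1$ and $\Gamma=\{x=0\}$. Let $\Psi_y$ be the map $z\mapsto z^+$ for the matrices $A_i(y)$. Suppose that $\Psi_y(z_*(y))=\sigma z_*(y)$, with $z_*$ bounded and Lipschitz. Suppose also that, on the ball of radius $c_0<1$ about $z_*(y)$, the map $\Psi_y$ is $(1-c_0)$-Lipschitz and all $n_k\ge c_0$.

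Put $\ell_r=\|\sigma^r\hat z^r-z_*(y^r)\|$. If $\nu\le c_0^2/4$ and $\ell_0<c_0/2$, then $\ell_r\le\nu/c_0+o(1)$ for all $r\ge\lfloor t_1/h\rfloor$.

*Proof.* By (6), $y^{r+1}-y^r=o(1)$. Since $\Psi_y$ is odd and the orbits avoid its singularities, (5) gives

$$\ell_{r+1}\le(1-c_0)(\ell_r+\nu)+o(1)$$

whenever $\ell_r\le c_0/2$. This recursion preserves the bound $\ell_r\le c_0/2$, and iterating it proves the claim. □

*Proof of Theorem 4.1.* Take the matrices of Lemma C.1, and set

$$Jx=\operatorname{sign}(\tau(z_*))\;\mathbf e\times x,\qquad\beta=|\tau(z_*)|/4 .$$

Part (a) follows from $\|J\|=1$, $\beta\le\frac14$ and the bounds on $\kappa$ and $\lambda$.

For part (b), scaling and rotation give $\Psi_y(z)=s\,e^{yJ}\Psi(e^{-yJ}z/s)$, where $s=s(y)$. The rotation fixes the axis, so Lemma C.2 applies with $z_*(y)=s(y)z_*$.

In the rotating frame, the derivative of the Hessian of client $i$ is $s'A_i+s(JA_i-A_iJ)$, and

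$$u^\top(JA_i-A_iJ)u=-2\operatorname{sign}(\tau(z_*))\det(\mathbf e,u,A_iu).$$

Since $R\mathbf e=\mathbf e$ and $\det R=1$, the mean determinant for client 2 starting at $z$ is $\tau(Rz)$. Also, $\tau$ is even. By (6), the velocity in each round, apart from the jitter term, is

$$2s\,|\tau(z_*)|-\frac{s'}{2K}\sum_{i,k}u_{i,k}^\top A_iu_{i,k}+O(\nu)+o(1).$$

The first term lies in $[4\beta,8\beta]$, and the second has modulus at most $\beta$. The constant in $O(\nu)$ is independent of $K$, so this term is at most $\beta/2$ when $\nu\le c/\sqrt K$. The sum of the jitter terms tends to zero as in Section B.2. □

*Proof of Proposition 4.4.* Write $N=2m$, and take $A_1,A_2,z_*$ from Lemma C.1. The orbit from $z_*$ has $n_k\ge c$ and $n_0<1$.

For $i\in\{1,2\}$ and $j\le m$, give client $(i,j)$ the loss $\frac12x^\top(A_i\oplus E_j(y))x$, where $x\in\mathbb R^{3+m}$. The matrix $E_j(y)$ is diagonal, with $j$-th entry $3+\tanh y$ and all other entries $\sqrt{n_0}$. Assumptions 1–2 hold, and $\Lambda(y)=3+\tanh y$.

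The point $(z_*,0)$ is fixed by $\sigma\Psi_y$. At this point, $D\Psi_y$ is the direct sum of $D\Psi(z_*)$ and

$$\Big(1-\eta_g+\frac{\eta_g}m\prod_{k<K}\big(1-\Lambda(y)^2/n_k\big)\Big)I_m .$$

Indeed, to first order, clients whose second index differs from $j$ annihilate the $j$-th new coordinate in their first step. The product has modulus at most $C^K$. So for $N\ge e^{CK}$ the map $\Psi_y$ contracts a ball about $(z_*,0)$, uniformly in $y$.

Apply Lemma C.2 with $\nu=0$, after dividing the losses by 4. It shows that the last $m$ coordinates of all perturbation directions are $o(1)$. Only this block of the Hessians depends on $y$, so the velocity in (6) is $o(1)$. □
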